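# The Tractability Boundary of the Median Rule in Judgment Aggregation over Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The median (or Kemeny) rule selects the feasible ballots of least total distance to the voters' ballots. We classify its complexity when feasibility is given by a conjunction of constraints from a fixed finite language, over any finite set of values and with any rational metric on these values. If the outcomes are always determined by their restrictions to pairs of issues, then linear programming solves outcome determination, for any number of voters. Otherwise the problem is $\Theta^p_2$-complete, already for a fixed number of voters. For the Hamming distance, the first case holds exactly when the language has a majority polymorphism and no odd conflict cycle, and this condition is decidable. When the metric is given along with the language, it is undecidable which case holds, unless P = NP. We illustrate the classification with voting on funding levels.

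## Introduction

Judgment aggregation concerns groups that must settle several logically connected issues. One of its standard procedures is the median rule, for which outcome determination is $\Theta^p_2$-complete in general (Lang and Slavkovik 2014; Endriss et al. 2020). De Haan (2018) proposed a search for constraint languages that avoid this complexity. He showed that Krom formulas do and that definite Horn formulas do not, and asked where the boundary lies.

The Krom case shows why this differs from the usual classification questions in optimization. Minimizing a linear function over a Krom formula is NP-hard. The median rule is easy because its objective comes from voters who obey the constraint themselves. This effect is fragile: with three values per issue, the constraint "$x\neq 2$ or $y\neq 2$" already makes the rule hard under the Hamming distance.

We determine the boundary for all finite languages over all finite sets of values. Throughout, the language and the metric on values are fixed, and an integrity constraint is an arbitrary conjunction of constraints from the language, without auxiliary variables. There are three main results.

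1. **A dichotomy** (Theorem 1). The rule is polynomial-time computable if its *sets of outcomes* always have a Krom-like description. Otherwise outcome determination is $\Theta^p_2$-complete. A single scenario without such a description certifies hardness.
2. **An explicit criterion for the Hamming distance** (Theorems 4 and 6). There are exactly two obstructions: the lack of a majority polymorphism, and an odd cycle of conflicting pairwise majorities. Their presence is decidable.
3. **Undecidability for general metrics** (Corollary 8). Unless P = NP, no algorithm decides which side of the dichotomy a given language and metric belong to. Under the same assumption, the number of voters needed to make finding an outcome NP-hard has no computable bound.

**Related Work.** Aggregation with several values per issue was studied by Dokow and Holzman (2010). Szegedy and Xu (2015) and Kirousis, Kolaitis and Livieratos (2019) use polymorphisms to characterize when non-dictatorial issue-by-issue aggregation is possible. Our criterion is the median property of Nehring and Puppe (2007), applied to outcomes instead of feasible ballots. De Haan (2018) also proves tractability for DNNF circuits. That result restricts how constraints are combined, so it lies outside our classification, as does the hardness of aggregating three rankings (Peters 2026; Madarasi 2026).

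For each fixed number of voters, computing the optimal cost is a valued constraint satisfaction problem over a lifted language in the sense of Kolmogorov, Rolínek and Takhanov (2015). It is therefore polynomial or NP-hard (Kolmogorov, Krokhin and Rolínek 2017; Bulatov 2017; Zhuk 2020). This by itself gives neither our criteria nor the complexity of outcome determination with unboundedly many voters. Our analysis of the linear program adapts the method of Thapper and Živný (2017). Our conflicts are modeled on the graphs of value pairs of Takhanov (2010) and Kolmogorov and Živný (2013), who allow arbitrary unary costs.

**Roadmap.** After setting up the framework, we treat the three results in the order above, and then turn to a case study. The appendix states the known results that we use. Results marked with a star (⋆) are proved in the additional material.

## Judgment Aggregation

Let $D$ be a finite set of *values*. A *language* $L$ is a finite set of relations over $D$. An *integrity constraint* $\Gamma$ on a finite set $\mathcal I$ of *issues* is a conjunction of atoms $R(x_1,\dots,x_k)$ with $R\in L$ and $x_1,\dots,x_k\in\mathcal I$. A *ballot* is a map $\mathcal I\to D$, and it is *rational* if it satisfies $\Gamma$. A *partial ballot* is defined on a subset of $\mathcal I$, and it *agrees with* each ballot that extends it.

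A *profile* $\boldsymbol r=(r_1,\dots,r_p)$ is a nonempty list of rational ballots, one for each voter. We call $(\mathcal I,\Gamma,\boldsymbol r)$ a *scenario*.

### The Median Rule

Fix a metric $\delta$ on $D$ with rational values. After scaling, we assume that they are integers. Define
$$c_x(a)=\sum_{i=1}^p\delta(a,r_i(x)),\qquad \mathrm{cost}(s)=\sum_{x\in\mathcal I}c_x(s(x)).$$
The *outcomes* of a scenario are its rational ballots of minimum cost. The *Hamming distance* is the case where $\delta(a,b)=1$ for all $a\ne b$.

In proofs we also use *weighted scenarios*. Here each issue has a rational weight $w_x\ge0$, the cost is $\sum_x w_xc_x(s(x))$, and the profile may be empty. Scenarios without this qualification are unweighted.

### Outcome Determination

> **Outcome**$(L,\delta)$
>
> *Instance:* A scenario over $L$ and a partial ballot $t$.
>
> *Question:* Does $t$ agree with some outcome?

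Costs are polynomially bounded integers, so binary search places this problem in $\Theta^p_2$.

**Definition 1.** A *paradox* is a partial ballot that agrees with no outcome, although each of its restrictions to at most two issues does. In a weighted scenario, a paradox may only involve issues of positive weight. The pair $(L,\delta)$ is *outcome-Krom* if no scenario has a paradox.

**Example 1.** Let $\Gamma=x_1\vee x_2\vee x_3$, and let three voters submit $100$, $010$ and $001$. These three ballots are the outcomes, and $000$ is a paradox.

## Arbitrary Languages and Metrics

**Theorem 1.** *Let $L$ be a finite language over a finite set $D$, and let $\delta$ be a rational metric on $D$.*

1. *If $(L,\delta)$ is outcome-Krom, then* Outcome$(L,\delta)$ *is in P. Moreover, unary and binary constraints defining the set of all outcomes can be computed in polynomial time.*
2. *Otherwise* Outcome$(L,\delta)$ *is $\Theta^p_2$-complete, and finding any one outcome is NP-hard. Both hold for a fixed number of voters that depends only on $L$ and $\delta$.*

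The theorem follows from the next two propositions. Part (b) of the first shows that weights make no difference to Definition 1. Part (c) is needed in the next section.

**Proposition⋆ 2.** *Suppose that some weighted scenario has a paradox. Then:*

*(a) the conclusions of Theorem 1(2) hold;*

*(b) some unweighted scenario has a paradox;*

*(c) some weighted scenario has issues $x,x'$ and values $a,b$ with $c_x(a)<c_x(b)$, such that each voter gives $x$ and $x'$ the same value, and the restrictions of the outcomes to $(x,x')$ are exactly $(a,b)$ and $(b,a)$.*

**Proposition 3.** *If no weighted scenario has a paradox, then the conclusions of Theorem 1(1) hold.*

*Proof.* Consider an input with $p$ voters. For $\tau\in D^p$, put $c_\tau(a)=\sum_i\delta(a,\tau_i)$.

*Step 1: a distribution on polymorphisms.* This step is used only in the analysis. Define a matrix whose rows are the pairs $(u,\tau)\in D^3\times D^p$ and whose columns are the $(3+p)$-ary polymorphisms $f$ of $L$:
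$$A_{(u,\tau),f}=c_\tau(f(u,\tau))-\tfrac13\big(c_\tau(u_1)+c_\tau(u_2)+c_\tau(u_3)\big).$$
The game in which the row player maximizes $A$ has value $0$. Indeed, the columns of the first three projections average to zero, and the row of a constant tuple is nonnegative. Take strictly complementary optimal strategies $w$ and $\omega$. Then $A\omega\le0$, with equality exactly on the support of $w$. Also $wA\ge0$, with equality exactly on the support of $\omega$.

Consider the weighted scenario with issues $D^{3+p}$ and weights $w$, whose rational ballots are the polymorphisms and whose voters are the last $p$ projections. The cost of $f$ is $(wA)_f$ plus a constant. So its outcomes form the support of $\omega$, and they include the first three projections.

Define a partial ballot on those $(u,\tau)$ of positive weight for which $u$ has a repeated entry, by choosing that entry. On any two of these issues, it agrees with one of the first three projections. As it is not a paradox, it agrees with an outcome $f^*$. Thus $\omega(f^*)>0$, and $f^*(u,\tau)$ is the repeated entry of $u$ whenever there is one and $w(u,\tau)>0$.

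*Step 2: the linear program.* Let $\mathcal X$ consist of all sets of at most three issues of the input, together with the issue set of each atom. For $X\in\mathcal X$, let $\lambda_X$ be a probability distribution on the assignments to $X$ that satisfy all atoms within $X$. Require that $\lambda_Y$ is the marginal of $\lambda_X$ whenever $Y\subseteq X$. Minimize the sum of the expectations of $c_x$ under $\lambda_{\{x\}}$.

This program has polynomial size, and each rational ballot gives a feasible solution of the same cost. Maximizing each variable over the optimal solutions and averaging, we compute an optimal $\lambda$ whose support contains that of every optimal solution. Let $S_X$ be the support of $\lambda_X$.

Put $\tau_x=(r_1(x),\dots,r_p(x))$. Draw $f$ from $\omega$ and, independently, $s_1,s_2,s_3$ from $\lambda_X$. Let $\lambda'_X$ be the distribution of
$$x\mapsto f(s_1(x),s_2(x),s_3(x),\tau_x).\tag{1}$$
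Since the voters are rational, $\lambda'$ is feasible. Its objective exceeds that of $\lambda$ by $\sum_x\mathbb E_u(A\omega)_{(u,\tau_x)}$, where $u$ consists of three independent samples from $\lambda_{\{x\}}$. No term is positive, so by optimality all terms vanish.

Hence $w(u,\tau_x)>0$ for all $u\in S_{\{x\}}^3$, and $\lambda'$ is optimal. It follows that each $S_X$ is closed under (1) with $f=f^*$, and that this operation is a majority operation on each $S_{\{x\}}$.

*Step 3: reading off the outcomes.* We use the standard argument for majority operations (Jeavons, Cohen and Cooper 1998). Call a partial ballot $t$ *admissible* if $t|_X\in S_X$ for every set $X$ of one or two issues in its domain.

An admissible $t$ extends admissibly to any further issue $y$. To see this, we show by induction that for each $Z\subseteq\mathrm{dom}(t)$ some $e\in S_{\{y\}}$ satisfies $(t(z),e)\in S_{\{z,y\}}$ for all $z\in Z$. For $|Z|\le2$ this follows from the marginal conditions. Otherwise take distinct $z_1,z_2,z_3\in Z$, and values $e_j$ that work for $Z\setminus\{z_j\}$. For each $z\in Z$, at least two of the $e_j$ are paired with $t(z)$ in $S_{\{z,y\}}$, and the third is paired with some value. So $f^*(e_1,e_2,e_3,\tau_y)$ works for $Z$.

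Now let $s$ be a complete admissible ballot and let $X\in\mathcal X$. For each $Z\subseteq X$, some element of $S_X$ agrees with $s$ on $Z$. This is clear for $|Z|\le 2$, and for larger $Z$ we apply the majority operation to witnesses for three sets $Z\setminus\{z_j\}$. Thus $s|_X\in S_X$, and $s$ is rational.

Let $\lambda^s$ be the solution given by $s$. For small $\varepsilon>0$, the solution $(1+\varepsilon)\lambda-\varepsilon\lambda^s$ is feasible. So $\mathrm{cost}(s)$ is at most the optimum of the program. Therefore $s$ is an outcome and the program is exact. Conversely, every outcome now gives an optimal solution, and so is admissible. A partial ballot thus agrees with an outcome if and only if it is admissible. ∎

## The Hamming Distance

Definition 1 quantifies over all scenarios. For the Hamming distance we can replace it by an explicit condition. Let $L_2$ consist of the projections of the relations in $L$ onto ordered pairs of distinct coordinates.

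**Definition 2.** A *conflict* from $(a,b)$ to $(a',b')$ consists of relations $R_1,\dots,R_n\in L_2$, with $n\ge1$, and two sequences of values
$$a=u_0,u_1,\dots,u_n=b',\qquad b=v_0,v_1,\dots,v_n=a',$$
such that each $R_i$ contains $(u_{i-1},u_i)$ and $(v_{i-1},v_i)$ but not $(u_{i-1},v_i)$. Its *span* is the composition $R_1\circ\dots\circ R_n$.

Necessarily $u_i\ne v_i$. An assignment to the path that uses only these two values at position $i$ cannot start with $a$ and end with $a'$. Reading a conflict backwards, and exchanging the sequences, gives a conflict from $(a',b')$ to $(a,b)$.

**Definition 3.** An *odd conflict cycle* consists of:

- pairs $(a_j,b_j)$ for $j\in\mathbb Z_m$, called *corners*, where $m$ is odd;
- for each $j$, a conflict from $(a_j,b_j)$ to $(a_{j+1},b_{j+1})$, with span $Q_j$;
- a list of voters $z\in D^{\mathbb Z_m}$, each satisfying $(z_j,z_{j+1})\in Q_j$ for all $j$, such that at every corner strictly more voters choose $a_j$ than $b_j$.

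**Theorem 4.** *Under the Hamming distance, a finite language is outcome-Krom if and only if it has a majority polymorphism and no odd conflict cycle.*

*Proof.* By Proposition 2(b), we may work with weighted scenarios.

*Without a majority polymorphism there is a paradox.* Take the constraint on issues $D^3$ whose rational ballots are the ternary polymorphisms, with unit weights and no voters. Every polymorphism is an outcome. Assign to each triple with a repeated entry that entry. This partial ballot agrees with a projection on any two issues, but it agrees with no polymorphism.

*An odd conflict cycle gives a paradox.* Cut the cycle at corner $0$. This gives a path of issues, with corners $x_0,\dots,x_m$ and further issues inside the conflicts. Impose each relation from $L_2$ by an atom of $L$ whose remaining arguments are fresh issues of weight zero. Extend the voters to rational ballots. Each gives $x_0$ and $x_m$ the same value.

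Write $(a,b)=(a_0,b_0)$. As $m$ is odd, the sequences of the conflicts join into a rational ballot $\sigma$ running from $a$ to $b$, and a rational ballot $\sigma'$ running from $b$ to $a$. Call a rational ballot *tame* if it agrees with $\sigma$ or $\sigma'$ at each issue of the path.

Weight the corners so that choosing $a_j$ instead of $b_j$ saves $1$ at inner corners and $1/2$ at the two ends. A tame ballot cannot choose the $a$-value at both ends of a conflict. So it saves $m/2$ if it alternates between $a$-values and $b$-values, and at most $(m-1)/2$ otherwise.

Give the other path issues positive weights so small that their total cost is at most $1/10$. Change the saving at $x_0$ by at most $1/10$, so that the best tame ballots of the two alternating patterns tie. They still beat all non-alternating tame ballots. Now add $K$ copies of each of $\sigma$ and $\sigma'$ as voters. These charge all tame ballots equally, and all other rational ballots more. For large $K$, the outcomes restricted to $(x_0,x_m)$ are exactly $(a,b)$ and $(b,a)$.

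The added voters differ at the two ends, which we must repair. Some original voter $z$ chooses $a$ at both ends. In the cyclic list $z,\sigma,\sigma',\dots,\sigma,\sigma'$ of length $2K+1$, each ballot ends with the value at which the next begins. Concatenate $2K+1$ copies of the path, adding weights at identified issues. Let these $2K+1$ voters follow the cyclic list, each from a different starting point, and let the other voters repeat their ballots. Each copy sees the same multiset of ballots as before, and each voter now gives the two ends the same value.

Let $\varphi(e,e')$ be the least cost with end values $e,e'$, minus the optimal cost. It is infinite if these end values are infeasible. Since $2K+1$ is odd, $\varphi$ vanishes exactly at $(a,b)$ and $(b,a)$. Repeating $z$ shows that $\alpha=\varphi(a,a)$ is finite.

Join three issues pairwise by copies of this construction. Force each of them into $\{a,b\}$ by joining it to a fresh issue with a heavily weighted copy. As $a$ has more votes than $b$, we can add weight to each of the three issues so that $b$ costs an extra $\alpha$ compared with $a$. With zero, one, two or three occurrences of $b$, the costs are, up to a constant,
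$$3\alpha,\qquad 2\alpha,\qquad 2\alpha+\varphi(b,b),\qquad 3\alpha+3\varphi(b,b).$$
The optimal patterns are those with exactly one $b$. So $(a,a,a)$ is a paradox.

*A paradox and a majority polymorphism give an odd conflict cycle.* Take the scenario of Proposition 2(c), with outcomes $s$ and $s'$ whose values on $(x,x')$ are $(a,b)$ and $(b,a)$. By the Baker–Pixley theorem, we may replace its non-unary atoms by their binary projections.

Let $U$ be the set of issues where $s$ and $s'$ differ. For distinct $y,z\in U$, write $y\to z$ if a constraint between them excludes $(s'(y),s(z))$. For $Y\subseteq U$, let $s_Y$ equal $s'$ on $Y$ and $s$ elsewhere. It is rational whenever $Y$ is closed under $\to$. Put
$$g(y)=c_y(s(y))-c_y(s'(y)),\qquad \gamma(Y)=\sum_{y\in Y}w_yg(y).$$
Then $\gamma(U)=0$, and $\gamma(Y)\le0$ for closed $Y$.

Let $P$ and $N$ be the sets where $g$ is positive and negative, so that $x'\in P$ and $x\in N$. Form a bipartite graph by joining $y\in P$ to $z\in N$ whenever there is a directed path from $y$ to $z$. Let $C$ be the component of $x'$. We claim that $x\in C$.

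Let $Y$ and $Y'$ be the closures of $P\cap C$ and $P\setminus C$ under $\to$. Then $Y\cap N\subseteq C$ and $Y'\cap N\cap C=\emptyset$, so
$$\gamma(Y)+\gamma(Y')\ge\gamma(C)+\gamma(U\setminus C)=0.$$
Hence $\gamma(Y)=0$, and $s_Y$ is an outcome. If $x\notin C$, this outcome has the values $(a,a)$ on $(x,x')$, which is impossible.

The bipartite graph therefore has a path from $x'$ to $x$, necessarily of odd length. Label $y\in P$ with $(s'(y),s(y))$, and $z\in N$ with $(s(z),s'(z))$. In each label the first value has more votes than the second. Each edge gives a conflict between its labels, by following $s'$ and $s$ along the directed path. Both $x'$ and $x$ have the label $(a,b)$, and each voter gives them the same value. Identifying them yields an odd conflict cycle. ∎

**Corollary 5.** *For $D=\{0,1\}$, the first case of Theorem 1 holds exactly when every relation in $L$ is definable by a Krom formula.*

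*Proof.* The metric is a multiple of the Hamming distance, and Krom definability is equivalent to closure under majority. With two values, no span $Q_j$ contains $(a_j,a_{j+1})$. Strict majorities for $a_j$ and $a_{j+1}$ would share a voter, so there is no odd conflict cycle. ∎

Definition 3 bounds neither the length of the cycle nor the number of voters. It can nevertheless be checked.

**Theorem⋆ 6.** *Given $D$ and $L$, it is decidable whether $L$ is outcome-Krom under the Hamming distance.*

## Undecidability for General Metrics

The proof of Theorem 4 confines an issue to two values by adding many voters for both. With other metrics, a third value may lie between them. Whether that value is ruled out can then depend on a linear inequality in the vote counts. Chains of such inequalities can simulate a computation.

**Theorem⋆ 7.** *From a two-counter machine $M$, one can compute a finite set of values, a language $L_M$ of binary relations and a metric $\delta_M$ such that:*

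1. *if $M$ halts, then $(L_M,\delta_M)$ is not outcome-Krom;*
2. *a polynomial-time algorithm finds an outcome of every scenario with $p$ voters such that $M$ does not halt within $p$ steps.*

**Corollary 8.** *Assume P ≠ NP. Given $(D,L,\delta)$, it is undecidable whether* Outcome$(L,\delta)$ *is in P. Moreover, in the hard case, no computable function of $(D,L,\delta)$ bounds the number of voters needed to make finding an outcome NP-hard.*

*Proof.* If $M$ halts, the problem is $\Theta^p_2$-complete by Theorem 1. If not, an outcome can always be found in polynomial time. This excludes the second case of Theorem 1, so the problem is in P. A computable bound on the number of voters would, by Theorem 7(2), bound the running time of every halting machine. ∎

Table 1 collects the classification.

| Setting | Condition for the polynomial-time case | Checking the condition |
|---|---|---|
| Two values | Krom relations | decidable |
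| Hamming distance | majority polymorphism, no odd conflict cycle | decidable |
| Arbitrary metric | outcome-Krom | undecidable unless P = NP |

*Table 1: The classification for finite languages. When the condition fails, outcome determination is $\Theta^p_2$-complete.*

## Case Study: Funding Levels

Suppose that each project receives no, partial or full funding, so that $D=\{0,1,2\}$. Some pairs of projects cannot both be fully funded. We consider this constraint, and a variant in which the first project cannot be partially funded:
$$\mathrm{Cap}=\{(x,y):x+y\le3\},\qquad \mathrm{Cap}'=\{(x,y)\in\mathrm{Cap}:x\ne1\}.$$
With arbitrary unary costs, both relations encode the independent set problem. Under the median rule they behave differently.

**Proposition 9.** *Outcome determination is (a) in P for $\{\mathrm{Cap}\}$ with $\delta(a,b)=|a-b|$; (b) $\Theta^p_2$-complete for $\{\mathrm{Cap}\}$ with the Hamming distance; and (c) in P for $\{\mathrm{Cap}'\}$ with the Hamming distance.*

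*Proof.* (a) The lower median of the votes on $x$ minimizes $c_x$, and it equals $2$ only if a strict majority chooses $2$. So the lower medians form a rational ballot. Hence the outcomes are the rational ballots that minimize every $c_x$. A partial ballot extends to an outcome exactly when filling in lower medians gives one.

(b) Place five projects on a cycle, with Cap between neighbors. For each of the five non-adjacent pairs, take two voters who fully fund that pair. One gives $0$ to the other projects, and the other gives $1$. Each project has four votes for $2$ and three for $1$. This is an odd conflict cycle with all corners equal to $(2,1)$.

(c) The median of three numbers is a majority polymorphism. In each step of a conflict, the excluded pair $(u_{i-1},v_i)$ must be $(2,2)$. Then $u_i\neq2$, so every conflict has length one and $a=a'=2$. Each conflict restricts one of its ends to $\{0,2\}$. In an odd cycle, some conflict therefore has both ends restricted. Strict majorities choose $2$ at both ends, so some voter violates the constraint. ∎

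Case (c) is not explained by issue-by-issue voting. Four voters choosing $(2,0),(2,0),(2,1),(2,1)$ and three choosing $(0,2)$ give the infeasible plurality ballot $(2,2)$.

## Directions for Future Research

Theorem 6 gives no useful running time, and the complexity of checking the Hamming criterion remains open. It would also be good to know which other metrics have a decidable criterion, starting with $|a-b|$ on ordered values. Our results concern the median rule only. The Young and reversal scoring rules over finite domains will need different arguments.

## Conclusion

For conjunctions over a fixed finite language and metric, the median rule is either computable by linear programming or $\Theta^p_2$-complete. The dividing line is whether its sets of outcomes are always determined by pairs of issues. This line has an explicit and decidable description for the Hamming distance. For general metrics it is undecidable, unless P = NP.

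## Appendix: Preliminaries

### Polymorphisms

An operation $f:D^k\to D$ is a *polymorphism* of $L$ if applying it coordinatewise to any $k$ tuples of a relation in $L$ gives a tuple of that relation. Each such requirement is an atom on the issue set $D^k$. So the $k$-ary polymorphisms are the rational ballots of an integrity constraint over $L$. They include the projections.

A *majority operation* satisfies $f(a,a,b)=f(a,b,a)=f(b,a,a)=a$. A relation of arity at least two that is closed under a majority operation is the conjunction of its binary projections (Baker and Pixley 1975). A Boolean relation is closed under majority exactly when it is Krom definable (Schaefer 1978).

### Linear Programming

A finite zero-sum game with rational payoffs has rational optimal strategies that are *strictly complementary*: a pure strategy has positive probability exactly when it attains the value against the opponent's strategy (Goldman and Tucker 1956).

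By Ville's form of linear programming duality, for a rational matrix $A$ exactly one of the following holds: $Ax>0$ for some rational $x\ge0$, or $yA\le0$ for some nonzero $y\ge0$.

A linear function of Boolean variables can be minimized in polynomial time subject to fixed values and implications between variables (Picard 1976).

### Complexity and Decidability

The class $\Theta^p_2$ consists of the problems solvable in polynomial time with logarithmically many NP queries. Deciding whether a given vertex belongs to some minimum vertex cover is $\Theta^p_2$-complete (Hemaspaandra, Spakowski and Vogel 2005; see also de Haan 2018).

Satisfiability of monadic second-order sentences over finite words is decidable (Büchi 1960). Halting of deterministic two-counter machines started with zero counters is undecidable (Minsky 1967). We assume that the initial state is not halting. Each transition prescribes which counters are zero and changes counter $i$ by $d_i\in\{-1,0,1\}$, never decrementing a zero counter.

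## References

- Baker, K., and Pixley, A. 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143.
- Büchi, J. R. 1960. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6.
- Bulatov, A. 2017. A dichotomy theorem for nonuniform CSPs. *FOCS*.
- Dokow, E., and Holzman, R. 2010. Aggregation of non-binary evaluations. *Adv. Appl. Math.* 45.
- Endriss, U.; de Haan, R.; Lang, J.; and Slavkovik, M. 2020. The complexity landscape of outcome determination in judgment aggregation. *JAIR* 69.
- Goldman, A., and Tucker, A. 1956. Theory of linear programming. In *Linear Inequalities and Related Systems*.
- de Haan, R. 2018. Hunting for tractable languages for judgment aggregation. *KR*; arXiv:1808.03043.
- Hemaspaandra, E.; Spakowski, H.; and Vogel, J. 2005. The complexity of Kemeny elections. *Theor. Comput. Sci.* 349.
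- Jeavons, P.; Cohen, D.; and Cooper, M. 1998. Constraints, consistency and closure. *Artif. Intell.* 101.
- Kirousis, L.; Kolaitis, P.; and Livieratos, J. 2019. Aggregation of votes with multiple positions on each issue. *ACM Trans. Econ. Comput.* 7.
- Kolmogorov, V.; Krokhin, A.; and Rolínek, M. 2017. The complexity of general-valued CSPs. *SIAM J. Comput.* 46.
- Kolmogorov, V.; Rolínek, M.; and Takhanov, R. 2015. Effectiveness of structural restrictions for hybrid CSPs. *ISAAC*.
- Kolmogorov, V., and Živný, S. 2013. The complexity of conservative valued CSPs. *J. ACM* 60.
- Lang, J., and Slavkovik, M. 2014. How hard is it to compute majority-preserving judgment aggregation rules? *ECAI*.
- Madarasi, P. 2026. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*.
- Nehring, K., and Puppe, C. 2007. The structure of strategy-proof social choice, Part I. *J. Econ. Theory* 135.
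- Peters, D. 2026. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.
- Picard, J.-C. 1976. Maximal closure of a graph and applications to combinatorial problems. *Manag. Sci.* 22.
- Schaefer, T. 1978. The complexity of satisfiability problems. *STOC*.
- Szegedy, M., and Xu, Y. 2015. Impossibility theorems and the universal algebraic toolkit. arXiv preprint.
- Takhanov, R. 2010. A dichotomy theorem for the general minimum cost homomorphism problem. *STACS*.
- Thapper, J., and Živný, S. 2017. The power of Sherali–Adams relaxations for general-valued CSPs. *SIAM J. Comput.* 46.
- Zhuk, D. 2020. A proof of the CSP dichotomy conjecture. *J. ACM* 67.

## Additional Material: Lemmas and Proofs

When we identify issues in different copies of a weighted scenario, their weights are added. We only identify issues on which each voter votes identically. The total cost is then the sum of the costs of the copies.

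**Lemma 10.** *A weighted scenario with integer weights and a nonempty profile can be turned into an unweighted scenario with the same number of voters, whose outcomes restrict to outcomes of the original. This takes time polynomial in its size and largest weight. The set of these restrictions is invariant under every permutation of the issues that preserves the constraint, the weights and each voter's ballot.*

*Proof.* Multiply all weights by $1+p|\mathcal I|\max\delta$, and then replace zero weights by $1$. Every new outcome is an old outcome, and all symmetries are preserved.

Next replace each issue $x$ by $w_x$ clones, with the same votes. A *selection* picks one clone of each issue. Impose each atom under every selection. As arities are bounded, this gives polynomially many distinct atoms. A ballot is rational exactly when all its selections are rational, and its cost is the average of their weighted costs. So it is an outcome exactly when all its selections are outcomes. Restricting to the first clones gives the claim. ∎

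**Lemma 11.** *Suppose that some weighted scenario has a paradox. Then there is a weighted scenario $H$, with a nonempty profile, disjoint sets of issues $y_1,y_2,y_3$ called cells, and assignments $a_i$ to $y_i$, with the following properties. Call $y_i$ raised when its assignment differs from $a_i$.*

1. *Every outcome raises exactly one cell, and every cell is raised in some outcome.*
2. *All outcomes that raise $y_1$ give it the same assignment $b_1$, and $c_x(a_1(x))\neq c_x(b_1(x))$ for some $x\in y_1$.*
3. *For each $i$ there is a weighting of the issues in $y_i$ under which $a_i$ is the unique cheapest restriction of a rational ballot to $y_i$.*

*Proof.* Let $G$ be a weighted scenario with a paradox, scaled to have integer weights. Let $\mathcal I^+$ be its set of issues of positive weight, and let $O$ be the set of restrictions of its outcomes to $\mathcal I^+$. The function $d(s,s')=\sum_xw_x\delta(s(x),s'(x))$ is an integer metric on $D^{\mathcal I^+}$. Let $\Delta$ be the diameter of $O$.

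*Step 1: a smallest dilemma.* Take a paradox $t$ with minimal domain, and split this domain into nonempty sets $X_1,X_2,X_3$. Let $R\subseteq O^3$ contain $(o_1,o_2,o_3)$ when a single element of $O$ agrees with $o_i$ on $X_i$ for all $i$.

A *dilemma* is a triple $(a_1,a_2,a_3)\in O^3\setminus R$, together with $b_1,b_2,b_3\in O$, such that replacing any one $a_i$ by $b_i$ gives a triple in $R$. A dilemma exists: let $b_i$ agree with $t$ outside $X_i$, and put $a_i=b_{i+1}$, with indices modulo $3$. Fix a dilemma minimizing $\sum_id(a_i,b_i)$. Define
$$e_i(o)=d(a_i,o)+d(o,b_i)-d(a_i,b_i),\qquad J_i=\{o\in O:e_i(o)=0\}.$$
Below, $\{i,j,k\}=\{1,2,3\}$, and the entries of a triple are placed according to their indices. We claim:

> (∗) If $o_i\in J_i$, $o_j\in J_j$, $o_k\in J_k$, and $R$ contains both $(o_i,o_j,a_k)$ and $(o_i,a_j,o_k)$, then $o_i\in\{a_i,b_i\}$.

Suppose not. If $(o_i,a_j,a_k)\in R$, replacing $b_i$ by $o_i$ gives a smaller dilemma. Otherwise $(o_i,a_j,a_k)$, with replacements $b_i,o_j,o_k$, is a smaller dilemma. This proves (∗).

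*Step 2: the construction.* We use copies of $G$. The *value* of a copy is its assignment to $\mathcal I^+$. To impose $R$ on three copies, add another copy, called a *link*, and identify its issues in $X_i$ with those of the copy in position $i$.

Take copies $y_1,y_2,y_3$, copies $z_1,z_2,z_3$, and copies $y_{ij}$ for $i\in\{1,2\}$ and $j\neq i$. Impose $R$ on $(y_1,y_2,y_3)$. Also impose it on each of the four triples with $y_i,y_{ij},z_k$ in positions $i,j,k$. The cells of the lemma are the sets $\mathcal I^+$ of $y_1,y_2,y_3$. Put
$$C=19\Delta,\qquad T=C+3\Delta(C+1),\qquad K=T+1,\qquad N=K^2.$$

Each voter of $G$ appears $N$ times, and votes in every copy as in $G$. Add new voters $1,2,3$ with multiplicities $K,K,1$. New voter $\ell$ chooses:

- $b_i$ at $y_i$ if $\ell=i$, and $a_i$ otherwise;
- $a_j$ at $y_{ij}$ if $\ell=i$, and $b_j$ otherwise;
- $a_k$ at $z_k$.

All five triples lie in $R$. So these choices extend to a ballot that is an outcome of $G$ on every copy.

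Scale the weights of the copies as in the following table, where $\alpha_1,\alpha_2,\alpha_3$ will be chosen shortly. The last column gives the cost due to the new voters at value $o$, up to an additive constant.

| Copy | Scale | Cost |
|---|---|---|
| $y_i$, for $i=1,2$ | $\alpha_i$ | $\alpha_ig_i(o)$, where $g_i(o)=d(o,a_i)+Ke_i(o)$ |
| $y_3$ | $\alpha_3/K$ | $\alpha_3g_3(o)$, where $g_3(o)=2d(o,a_3)+\frac{d(o,b_3)-d(a_3,b_3)}K$ |
| $y_{ij}$ | $1$ | $d(o,b_j)+Ke_j(o)$ |
| $z_k$ | $1$ | $(2K+1)\,d(o,a_k)$ |
| link | $1/K$ | nonnegative, and at most $3\Delta$ for $o\in O$ |

Normalize the old voters' cost on each copy to be zero on outcomes of $G$. All terms are then nonnegative on rational ballots. Moreover $g_i(a_i)=0$, $g_i(b_i)\le3\Delta$, and $g_i(o)\ge1$ for $o\ne a_i$.

*Step 3: the outcomes.* Call a rational ballot *regular* if:

- it is an outcome of $G$ on every copy;
- $y_1\in J_1$ and $y_2\in J_2$;
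- $y_{ij}\in J_j$ and $z_k=a_k$ for all indices.

A regular ballot raises at least one cell. By (∗), it has $y_i\in\{a_i,b_i\}$ for $i=1,2$. Its cost is $\sum_i\alpha_ig_i(y_i)+\rho$, where $\rho$ does not depend on the $\alpha_i$, and $0\le\rho\le 4\Delta+15\Delta=C$.

The ballot of new voter $i$ is regular and raises only $y_i$. The least cost of a regular ballot raising only $y_i$ is a minimum of finitely many rational affine functions of $\alpha_i$ with positive slopes. It is at most $C+3\Delta\alpha_i$. Choose the rational $\alpha_i$ for which it equals $T$. Then $\alpha_i\ge C+1$.

A regular ballot that raises two cells raises $y_1$ or $y_2$. That cell contributes at least $T-C$, and the other contributes at least $C+1$. So the ballot costs more than $T$.

An irregular rational ballot costs at least $K>T$. If some copy does not carry an outcome of $G$, the old voters contribute at least $N/K=K$. In the other cases, the bound follows from the table. This proves property 1 and the first part of property 2.

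Take $x\in y_1$ with $a_1(x)\neq b_1(x)$. New voters $1$ and $2$ cancel in $c_x(b_1(x))-c_x(a_1(x))$. This difference is therefore $\delta(a_1(x),b_1(x))$ plus a multiple of $N$. It is nonzero because $0<\delta(a_1(x),b_1(x))\le\Delta<N$.

For property 3, use the weights of $G$. The assignment $a_i$ minimizes the old voters' cost and uniquely minimizes $g_i$. ∎

*Proof of Proposition 2.* Take $H$ from Lemma 11. *Loading* a cell by $\theta$ means adding $\theta$ times the weighting of property 3.

Given a graph $(V,E)$, create cells $y^1_v,y^2_v,y^3_v$ for each vertex, two cells $y^2_*,y^3_*$, and a cell $y^1_{uv}$ for each ordered pair of adjacent vertices. Superscripts indicate the corresponding cell of $H$. Place a copy of $H$, with weights multiplied by $W$, on each triple
$$(y^1_v,y^2_v,y^3_*),\qquad(y^1_v,y^2_*,y^3_v),\qquad(y^1_{uv},y^2_u,y^3_v).$$
Each voter of $H$ votes identically in all copies. Load $y^2_*$ and $y^3_*$ by $W$, and load each $y^1_v$ by a number $\theta_v\in\{1,2\}$.

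Suppose that a ballot minimizes every term multiplied by $W$. Then $y^2_*$ and $y^3_*$ are not raised. So $y^2_v$ and $y^3_v$ are raised exactly when $y^1_v$ is not. By the third family of triples, the vertices with $y^1_v$ raised form a vertex cover. Conversely, every vertex cover arises in this way: fix one outcome of $H$ raising each cell, and use these on the copies.

Failing to minimize one of these terms costs at least a fixed positive multiple of $W$. The remaining loads contribute $O(|V|)$. So for a suitable integer $W=O(|V|)$, the outcomes correspond exactly to the vertex covers of minimum $\theta$-weight. Clearing denominators takes only a constant factor.

(a) Given a vertex $v^*$, put $\theta_{v^*}=1$ and $\theta_v=2$ otherwise. Every cover of minimum weight has minimum size. If some minimum cover contains $v^*$, then all covers of minimum weight do; otherwise none does. Apply Lemma 10, and ask whether the copy of the issue $x$ of property 2 in $y^1_{v^*}$ takes the value $b_1(x)$. This proves $\Theta^p_2$-hardness with the voters of $H$. Any single outcome reveals a minimum vertex cover.

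(b) Use a triangle with equal $\theta_v$, and apply Lemma 10. Each outcome raises exactly two of the cells $y^1_v$, and by symmetry all three patterns occur. Assigning $b_1(x)$ to the three copies of $x$ is a paradox.

(c) Use a single edge with equal $\theta_v$, and take the copies of $x$ in the two cells $y^1_v$. Let $a,b$ be $a_1(x),b_1(x)$ in order of increasing cost. ∎

*Proof of Theorem 6.* There are finitely many candidates for a majority polymorphism. By Theorem 4, it remains to decide whether an odd conflict cycle exists.

*Step 1: a finite alphabet.* Describe a conflict by the *letter* $(a,b,Q,a',b')$, where $Q$ is its span. The set of letters can be computed by a search over the finitely many states $(a,b,R_1\circ\dots\circ R_i,u_i,v_i)$. A cycle with one corner exists exactly when there is a letter $(a,b,Q,a,b)$ with $(a,a)\in Q$.

Call a letter *slack* if $(b,b')\in Q$. If a conflict is not slack, then $(v_{i-1},u_i)\notin R_i$ for all $i$. So its two sequences can exchange roles. In a cycle with at least three corners, it then joins with the two neighboring conflicts into a single conflict. This removes two corners and keeps the voters valid. Hence a cycle with fewest corners has either one corner or only slack letters.

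*Step 2: from voters to circulations.* Consider a cyclic word of odd length $m$, consisting of slack letters with matching corners. Form the digraph on $\mathbb Z_m\times D$ with an arc $(j,e)\to(j+1,e')$, said to be in *layer* $j$, for each $(e,e')\in Q_j$.

Give $(j,a_j)$ the sign $+1$, give $(j,b_j)$ the sign $-1$, and give the other vertices the sign $0$. The *gain* of an arc is the sum of the signs of its ends. The vertices of nonzero sign form one directed cycle of length $2m$, the *spine*, whose arcs have gain zero.

For a nonnegative rational circulation, let $\mu_j$ be the flow through $(j,a_j)$ minus the flow through $(j,b_j)$. The total gain in layer $j$ is $g_j=\mu_j+\mu_{j+1}$. Call the word *good* if some circulation has $g_j>0$ for all $j$. The voters of an odd conflict cycle give such a circulation.

Conversely, let the word be good. The arc $(j,b_j)\to(j+1,b_{j+1})$, followed by $m-1$ spine arcs, is a cycle of length $m$. It has gain $-2$ in layer $j$ and zero elsewhere. By adding multiples of these cycles, make all $g_j$ equal and positive. Since $m$ is odd, all $\mu_j$ are then equal and positive.

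Decompose the circulation into cycles, and discard those that miss the spine. Scale it to be integral, and multiply it by a large even number. Add the spine and one of the cycles of length $m$ above. The result is a connected Eulerian multigraph, with all $\mu_j>0$ and with an odd number $k$ of arcs per layer.

An Euler tour has length $km$. Its $k$ shifts by multiples of $m$ are voters for the $k$-fold repetition of the word, and their margin at every copy of corner $j$ is $\mu_j$. So an odd conflict cycle exists.

*Step 3: goodness is a regular property.* Apply Ville's theorem to the gains of the directed cycles. A word is not good exactly when there is a nonzero $y\ge0$ with $\sum_jy_jg_j\le0$ for every directed cycle.

Call a walk an *excursion* if its ends have nonzero sign and its inner vertices have sign zero. The condition on cycles is equivalent to the same condition on excursions. Indeed, an excursion can be closed along the spine at no gain. Conversely, a cycle either splits into excursions or has only arcs of gain zero.

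An excursion with first arc in layer $j$ and last arc in layer $k$ imposes $\pm y_j\pm y_k\le0$, with the signs of its two ends. Such an inequality remains true when $y\ge 0$ is replaced by the indicator vector of its support. So a word is good exactly when no nonempty *set* of positions satisfies all these inequalities.

The arcs are determined by the letters, and reachability is expressible in monadic second-order logic, using one set of positions for each value in $D$. Odd length and matching corners are also expressible. We can therefore compute a sentence defining the good words. Its satisfiability is decidable. ∎

For Theorem 7, we first simulate a machine $M$ by strict inequalities. We use seven *registers* $U,B,X_1,X_2,B',X_1',X_2'$, with nonnegative integer values. Here $U$ is a unit, $X_i$ approximates $U$ times counter $i$, and $B$ limits the remaining error. A *test* is an inequality $\theta>0$, where $\theta$ is an integer linear form in the registers.

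Define a digraph with a start node, a final node and several directed chains. Each node other than the start carries one test.

- The final node has the test $U>0$.
- An initial chain has the tests $2X_i+2B<U$, for $i=1,2$.
- Each transition of $M$ has a chain. For each $i$, it tests $2X_i<U$ if counter $i$ must be zero, and $2X_i>U$ otherwise. Four further tests express
$$|X_i'-X_i-d_iU|<B-B'\qquad(i=1,2).$$

*Copy arcs* preserve all registers. They lead from the start to the initial chain, along each chain, and from the end of the initial chain to the chains of the transitions leaving the initial state.

*Shift arcs* preserve $U$ and equate $(B,X_1,X_2)$ at the head with $(B',X_1',X_2')$ at the tail. They lead from the end of each transition's chain to the chains of the transitions leaving its target state. If that state is halting, a shift arc leads to the final node.

A *run* is a directed walk from the start to the final node, with register values that respect the arcs and pass all tests.

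**Lemma 12.** *A run exists if and only if $M$ halts. In any run, the initial value of $B$ is at least the number of steps of $M$.*

*Proof.* Before each transition of a run, the true counter values $n_i$ satisfy
$$|X_i-n_iU|+B<U/2.$$
The initial chain establishes this. It makes the zero tests correct, and the triangle inequality carries it through each transition. So a run follows the computation of $M$. Also $B$ decreases at every transition.

Conversely, suppose that $M$ halts after $T$ steps. Take $U=2T+1$ and $X_i=n_iU$, and let $B$ count down from $T$ to $0$. ∎

*Proof of Theorem 7.* The set of values is a disjoint union of *sorts*. There is a *gate* sort for each node of the digraph, and there are two further sorts, $\mathsf A$ and $\mathsf Z$. Each sort has *plain* values and *data* values.

*The metric.* A gate sort $q$ has plain values $0,1,2,3$ and data values $e\in\{0,1\}^7$, with one bit per register. Let $\theta_q$ be the form of its test, taking $\theta_q=0$ at the start. Choose an integer $h\ge1$ bounding all $|\theta_q(e)|$.

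Within a gate sort, plain values $i,j$ are at distance $2h|i-j|$. Data values are at distance $2h$ times the number of differing bits. Mixed distances are
$$\big(\delta(e,0),\delta(e,1),\delta(e,2),\delta(e,3)\big)=\big(11h,\ 9h,\ 10h+\theta_q(e),\ 10h\big).$$
Mixed distances lie in $[9h,11h]$, and the other nonzero distances lie in $[2h,14h]$. So the triangle inequality holds.

The sorts $\mathsf A$ and $\mathsf Z$ have plain values $0,1$ at distance $1$. Sort $\mathsf A$ has three data values, at distance $2$ from each other and $1$ from both plain values. Sort $\mathsf Z$ has one data value, at distance $2$ from $0$ and distance $1$ from $1$. Values of different sorts are at distance $14h$.

*The language.* Each relation joins two specified sorts. It contains only pairs of plain values and pairs of data values.

| Sorts | Plain pairs | Data pairs |
|---|---|---|
| $(y,y')$ along an arc | $y=0\Leftrightarrow y'=0$, and $y=3\Rightarrow y'\ge2$ | the arc's equalities, applied to bits |
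| $x$ of sort $\mathsf A$, $y$ final | $x=0$ or $y=0$ | all |
| $z$ of sort $\mathsf Z$, $y$ final | $z=0$ or $y\ne3$ | all |
| $x$ of sort $\mathsf A$, $z$ of sort $\mathsf Z$ | $x=0$ or $z=0$ | all |

On the arc leaving the start, plain pairs must also satisfy $y\in\{0,3\}$.

In a connected scenario with at least one atom, each issue has a determined sort. Each rational ballot is entirely plain or entirely data. Let $\Lambda$ be the number of data voters. At a gate issue $y$, the sum of their bit vectors gives register values, and these respect the arcs. Let $\theta_y$ be the value of the test form on these registers. The data voters charge the plain values $0,1,2,3$ the amounts
$$11h\Lambda,\qquad 9h\Lambda,\qquad 10h\Lambda+\theta_y,\qquad 10h\Lambda.\tag{2}$$

*Part 1: halting gives a paradox.* Take a run, and multiply all registers by $3h$. Every test value then exceeds $2h$. Create a path of gate issues $y_0,\dots,y_n$ along the run. Add issues $x,x',x''$ of sort $\mathsf A$ and an issue $z$ of sort $\mathsf Z$. Put constraints on the pairs $xy_n$, $x'y_n$, $zy_n$, $xz$ and $x''z$.

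Let $\Lambda>6$ be a multiple of $3$ exceeding all register values. Data voter $j\in\{1,\dots,\Lambda\}$ sets a bit exactly when its register is at least $j$. On each issue of sort $\mathsf A$, the data voters split evenly among the three data values. Add one plain voter, who chooses $x=x'=1$ and $0$ elsewhere.

By (2), value $3$ is cheaper than $0$ at every gate issue, and cheaper than $2$ at $y_1,\dots,y_n$. Choose positive integer gate weights from the end of the path backwards, each exceeding the maximum total weighted cost of all later gates.

A plain assignment to the path is either all zero or starts with $3$. In the second case, its first deviation from $3$ must be to $2$. By the choice of weights, any such deviation makes it cost at least $1$ more than the all-$3$ assignment. Let $g\ge1$ be the saving of all-$3$ over all-zero.

At $x$, $x'$ and $z$, value $1$ is cheaper than $0$. Weight these issues so that value $1$ saves $1/2$, $g-1/2$ and $1/2$, respectively. At $x''$, value $0$ costs $\Lambda$, value $1$ costs $\Lambda+1$, and data values cost $4\Lambda/3+1$. A large weight on $x''$ therefore forces $x''=0$, and makes all outcomes plain.

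If the path is all zero, the best total saving is $g$. It is obtained by setting $x'$ and exactly one of $x,z$ to $1$. If the path is all $3$, then $x=x'=z=0$, and the saving is again $g$. Any other assignment to the path forces $x=x'=0$ and saves at most $g-1/2$. So the outcomes restricted to $(x,y_n,z)$ are
$$(1,0,0),\qquad(0,3,0),\qquad(0,0,1).$$
Thus $(0,0,0)$ is a paradox, and Proposition 2(b) applies.

*Part 2: the algorithm.* Treat connected components separately; isolated issues are trivial. We find a best data ballot and a best plain ballot, and return the cheaper one.

For data ballots, the cost at each gate is an affine function of its bits, and the constraints only equate bits. Issues of the other sorts are unconstrained. So we optimize each class of equal bits, and each remaining issue, separately.

For plain ballots, call a gate issue *low* if a strict majority of the plain voters choose $0$. Adjacent gate issues are both low or both not low. At a low issue, the plain voters' cost increases with the value. Hence (2) gives
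$$c_y(1)\le c_y(3),\qquad\text{and}\qquad c_y(2)\le c_y(3)\ \text{ if }\theta_y\le0.\tag{3}$$

Define *active* gate issues inductively. Start issues are active. Any other gate issue is active if it passes its test and has an active predecessor along an arc constraint. An active final issue would give a run with all registers at most $p$. By Lemma 12 and the assumption on $M$, no final issue is active.

Take a best plain ballot, and simultaneously change all low inactive issues of value $3$. Change such an issue to $2$ if it has an active predecessor, and to $1$ otherwise. In the first case its test fails. So by (3), the cost does not increase.

The ballot remains rational. No value changes to or from $0$, and start issues are unchanged. A low issue that still has value $3$ is active, so its successors still have value at least $2$. Constraints with sort $\mathsf Z$ can only become easier to satisfy. We may therefore forbid value $3$ at all low final issues. Their constraints with sort $\mathsf Z$ can then be dropped.

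Next fix $x=0$ at each issue of sort $\mathsf A$ where at most half of the plain voters choose $1$. This does not increase the cost, and it satisfies all constraints on $x$. At every other issue of sort $\mathsf A$, a strict majority of the plain voters choose $1$. All final issues adjacent to it are therefore low.

Divide the issues into two classes:

1. the low gate issues and the issues of sort $\mathsf Z$;
2. the other gate issues and the issues of sort $\mathsf A$.

Every arc constraint lies within one class. Every other remaining constraint joins the two classes.

Encode plain values by the Boolean threshold variables $[y\ge i]$ in the first class, and by their complements in the second. The cost is linear in these variables. Consistency of the thresholds and the arc constraints are conjunctions of implications. Each constraint between the classes forbids two thresholds from holding together, so it also becomes an implication. Picard's algorithm now finds a best plain ballot in polynomial time. ∎
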